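# Pattern Shared Sparsification without Residual Error: Accelerated Analog Federated Learning for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahn, Bennis, and Kang proposed pattern shared sparsification (PSS) for analog federated learning and bounded its error by a geometric term plus a residual caused by channel noise. We modify PSS so that the residual disappears, the rate is accelerated, and limited bandwidth has only an additive cost. We assume exact gradients, perfect channel knowledge, an error-free downlink, and a $\mu$-strongly convex, $L$-smooth global loss on $\mathbb R^D$ with known coordinate smoothness constants $L_i\le L$. With $I$ channel uses per round, expected error $\epsilon$ is reached from initial error at most $\epsilon_0$ in**

$$O\left(\left(\sqrt{\frac L\mu}\,\log^*D+\Big(1+\frac1\rho\Big)\frac{\sum_i\sqrt{L_i}}{I\sqrt\mu}\right)\log\frac{\epsilon_0}{\epsilon}\right)$$

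**expected rounds, where $\rho$ is the median signal-to-noise ratio of the weakest link. The scheme uses an analog modulo transceiver and needs no bound on gradients or data heterogeneity. For fixed $\rho$, in high dimension and at high accuracy, it is within the iterated logarithm $\log^*D$ of a lower bound for support-respecting schemes on an error-free uplink. We also analyze the same iteration with the original linear transceiver, where a residual due to heterogeneity remains.**

***Index Terms*—Federated learning, over-the-air computation, sparsification, local gradient accumulation, acceleration.**

## I. Introduction

In analog federated learning (FL), edge devices transmit simultaneously and the wireless channel adds their updates for a parameter server (PS). The model dimension $D$ is usually far larger than the number $I$ of channel uses in a round, so the updates must be compressed. Ahn, Bennis, and Kang [1] proposed that all devices send the same $2I$ coordinates and accumulate the others locally. They called this pattern shared sparsification (PSS).

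For random patterns and smooth strongly convex losses, Theorem 2 of [1] states that

$$\mathbb E\|\theta_t-\theta^*\|^2\le B(t)\|\theta_0-\theta^*\|^2+\frac{D\eta G^2\Psi}{2I(\mu-L^2\eta)P}. \tag{1}$$

Here $\eta$ is the step size, $G$ bounds the local gradients, and $P$ is the transmit power. The proof uses $\Psi=\mathbb E\max_m|h_m|^{-2}$, where $h_m$ are the channel gains. With $\kappa=L/\mu$, the factor $B(t)$ shrinks by at best $1-1/(4\kappa^2)$ per round.

This bound leaves room for improvement. Its residual can be reduced only by slowing the iteration, and it is infinite under Rayleigh fading. Its assumptions of strong convexity and uniformly bounded gradients cannot both hold on $\mathbb R^D$. Its limiting contraction factor also does not involve $I$, although a given coordinate remains unsent for $t$ rounds with probability $(1-2I/D)^t$. We work in the same communication model and ask how quickly the exact minimizer can be approached.

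### A. Related Work

Analog FL with sparsification was developed in [2], and [3] analyzes it with clipping. For strongly convex losses, precoding gives an $O(1/t)$ rate [4]. Momentum gives fast linear convergence up to a residual that decreases with the number of devices [5]. The papers [6], [7] study minimax rates for stochastic convex problems over Gaussian channels, and [7] uses modulo decoding. Those rates are polynomial.

On error-free links, gradient accumulation is known as error feedback. When $k$ coordinates are sent per round, the standard analysis has time scale $\kappa D/k$ [8]. In the accelerated versions [9], [10], the compression ratio still multiplies a smoothness term.

A shared pattern also allows the PS to run accelerated coordinate descent. Put $\Lambda=\sum_i\sqrt{L_i}$. For $k=1$, the time scale is $\Lambda/\sqrt\mu$ [11]. Hanzely and Richtárik [12] treat general samplings under matrix smoothness. For uniform patterns they obtain

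$$\frac Dk\sqrt{\frac{(1-\beta)\max_iL_i+\beta L}{\mu}},\qquad \beta=\frac{k-1}{D-1}. \tag{2}$$

They identify $\Lambda/(k\sqrt\mu)$ as a lower limit on their bound for any sampling. Accelerated random subspace methods are studied in [13]. For quadratic losses, CORE-AGD [14] reports $\tilde O(\sqrt\kappa)$ rounds with $O(\Lambda/\sqrt L)$ or fewer Gaussian projections per round. We claim no improvement in that quadratic, error-free setting. The methods in [11]–[14] all require exact real numbers at the PS.

We use several known ideas:

- Nesterov's acceleration [15], virtual iterates [8], and the observation that random delays act as momentum [16];
- modulo arithmetic for sums over a channel [17], and multiscale analog codes [18];
- bias removal by random truncation [19], and rapidly growing budgets that keep interaction to $\log^*$ rounds [20].

### B. Our Contributions

- **Exact convergence at an additive bandwidth cost.** For a smooth strongly convex global loss with known constants and exact gradients, Theorem 1 and Corollary 1 give the bound in the abstract. It holds for every bandwidth and every positive power, and it covers Rayleigh fading. At fixed $\rho$ it can improve even the error-free bound (2), by a factor of order $D^{1/4}/\log^*D$.
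- **An unbiased over-the-air sum.** Lemma 2 constructs a peak-power-limited estimator whose variance and expected cost depend only on the sum, however large the summands are. This removes heterogeneity from the analysis.
- **The original transceiver.** Under a heterogeneity bound and sufficient total energy per round, Theorem 2 analyzes our iteration with the linear transceiver of [1]. At equal contraction rate, its residual is smaller than that of (1) by order $M$, the number of devices.
- **A benchmark.** Theorem 3 shows that both $\sqrt\kappa$ and $\Lambda/(k\sqrt\mu)$ are necessary in high dimension for support-respecting schemes, even without noise.

## II. Problem Definition

### A. System Set-Up

Device $m\in\{1,\dots,M\}$ has a differentiable loss $F_m:\mathbb R^D\to\mathbb R$ and can compute its gradient exactly. The goal is to find the minimizer $\theta^*$ of

$$F(\theta)=\frac1M\sum_{m=1}^MF_m(\theta).$$

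We write $F^*=F(\theta^*)$. The starting point $\theta_0$ is deterministic, and a positive bound $\epsilon_0\ge F(\theta_0)-F^*$ is known. The constants $\mu,L,L_i$ of Section IV-A are also known.

Norms are Euclidean. We define $\log^*D$ as the least $\ell\ge1$ such that applying $\log_2$ to $D$ a total of $\ell$ times gives a value at most 1. All constants in $O(\cdot)$ are absolute.

### B. Communication Model

In each *round*, the PS receives

$$\mathbf y=\sum_{m=1}^Mh_m\mathbf x_m+\mathbf w\in\mathbb C^I,\qquad \|\mathbf x_m\|^2\le PI, \tag{3}$$

where $\mathbf w$ has independent $\mathcal{CN}(0,1)$ entries. The gains are nonzero almost surely. The vector $(h_m)_m$ is drawn afresh in each round from a fixed law, independently of everything else. As in [1], device $m$ knows $h_m$, the PS knows all gains, and the PS can broadcast without error between rounds.

Fix $h_0>0$ with $\Pr(\min_m|h_m|\ge h_0)\ge1/2$, and set

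$$\rho=Ph_0^2.$$

If $\Psi<\infty$, Markov's inequality permits $1/\rho=2\Psi/P$. For independent unit Rayleigh gains, one can take $\rho=P\ln2/M$.

An *iteration* uses one gradient from each device and may occupy several rounds. Every round is counted, including idle ones.

## III. Analog Federated Learning

### A. Accelerated Pattern Shared Sparsification

A pattern is a diagonal 0–1 matrix $S_t$ with at most $k\le D$ ones, drawn independently of the past. Let

$$\Pi=\mathbb ES_t=\operatorname{diag}(\pi_i),\qquad \|v\|_\Pi^2=\sum_i\pi_iv_i^2.$$

We use either of two laws.

*1) Uniform selection:* Choose a uniformly random set of $k$ coordinates, as in [1].

*2) Weighted selection:* Put

$$\pi_i=\min\left\{1,\ \frac k4\Big(\frac1D+\frac{\sqrt{L_i}}\Lambda\Big)\right\}.$$

Scan the coordinates in order, opening a new group whenever the current group's total probability would exceed 1. Two consecutive groups have total probability above 1, and $\sum_i\pi_i\le k/2$, so there are at most $k$ groups. Independently in each group, select at most one coordinate, choosing $i$ with probability $\pi_i$.

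**Algorithm 1: Accelerated PSS.** Fix $\tau>0$ and put $\eta=\tau/\mu$ and $\alpha=\tau^2/\mu$. Start from $z_0=\theta_0$ and $\Delta_{m,0}=0$. Iteration $t$ has four steps.

1. The PS broadcasts $\theta_t$ and $S_t$.
2. Device $m$ computes $g_{m,t}=\nabla F_m(\theta_t)$ and
$$u_{m,t}=(1-\tau)\Delta_{m,t}+2g_{m,t},\qquad \Delta_{m,t+1}=u_{m,t}-g_{m,t}-S_tu_{m,t}. \tag{4}$$
3. Through the uplink, the PS obtains $r_t=S_tu_t+\xi_t$, where $\xi_t$ is the aggregation error.
4. The PS updates
$$\begin{aligned}z_{t+1}&=(1-\tau)z_t+\tau\theta_t-\eta r_t,\\ (1+\tau)\theta_{t+1}&=\theta_t+\tau z_{t+1}-2\alpha(\Pi^{-1}-I_D)r_t.\end{aligned} \tag{5}$$

Here $u_t,g_t,\Delta_t$ denote averages over the devices, and $I_D$ is the identity matrix. The next two subsections give implementations of step 3.

### B. Modulo Transceiver

We first estimate a scalar $v=\sum_mv_m$, where device $m$ holds $v_m$. Let $[x]\in[-1/2,1/2)$ be $x$ reduced modulo 1, and let $|x|_{\mathbb T}=|[x]|$.

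*1) Probes:* The PS declares a round usable if $\min_m|h_m|\ge h_0$. Other rounds are idle. In a usable round, device $m$ packs numbers from $[-1/2,1/2)$ into real and imaginary parts and multiplies by $\sqrt{2P}\,h_0/h_m$. This satisfies (3). After rescaling, the round provides $2I$ real adder channels with independent $\mathcal N(0,1/(4\rho))$ noise.

In a *probe* with frequency $\omega$ and parameter $n$, each device sends $[\omega v_m]$ on $\lceil512n/\rho\rceil$ of these real channels. By averaging, the PS obtains $\omega v+N$ modulo 1, where $N$ is centered Gaussian and

$$\Pr(|N|>1/16)\le2e^{-4n}. \tag{6}$$

*2) Stages:* Set $n_1=3$ and $n_{l+1}=2^{n_l}$. Stage $l$ uses $n=n_l$ and fresh randomness.

- **Estimate.** Probe at frequency $2^j$ for $j=-2n-2,\dots,4n+1$, obtaining $y_j$. Let $e_l$ be the smallest $e\in[-4^n,4^n]$ with $|y_j-2^je|_{\mathbb T}\le1/16$ for all $j$. If there is none, set $e_l=0$.
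- **Test.** Probe at $12n$ independent frequencies uniform on $[0,16^n]$. Accept if every such frequency $\omega$ and its output $y$ satisfy $|y-\omega e_l|_{\mathbb T}\le1/8$.
- **Continue or stop.** Put $p_l=8^{-n}$ on acceptance and $p_l=1$ otherwise. With probability $p_l$, continue and set $B_l=1/p_l$. Otherwise stop and set $B_l=0$.

The PS broadcasts the frequencies before the stage begins. No transmitted value within a stage depends on that stage's outputs. With $e_0=0$, the estimate is

$$\widehat v=\sum_{l\ge1}(e_l-e_{l-1})B_1\cdots B_{l-1}. \tag{7}$$

Only executed stages contribute to this sum.

*3) Use in Algorithm 1:* Define the deterministic sequences

$$\epsilon_t=\epsilon_0(1-\tau/2)^t,\qquad s_t^2=\frac{\mu\epsilon_t}{\tau k}. \tag{8}$$

For each selected coordinate $i$, run an independent copy of the procedure with $v_m=u_{m,t,i}/(Ms_t)$, and set $r_{t,i}=s_t\widehat v$. Set the other entries of $r_t$ to zero.

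All unfinished copies execute stage $l$ together. If they need $Q$ real channels in total, the stage takes $\lceil Q/(2I)\rceil$ usable rounds. No norms or scaling factors are sent on a side channel.

### C. Linear Transceiver

This is the transceiver of [1], and it requires $k\le2I$. Device $m$ packs the selected entries of $u_{m,t}$ into complex symbols and multiplies by $\gamma_t/h_m$, where

$$\gamma_t=\min_m\frac{|h_m|\sqrt{PI}}{\|S_tu_{m,t}\|}.$$

The PS divides the occupied real components by $M\gamma_t$. If all messages vanish, it sets $r_t=0$. As in [1], $\gamma_t$ is assumed known to all parties. Each iteration takes one round.

## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** The global loss $F$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** For every $\theta$, $s\in\mathbb R$, and coordinate vector $\mathbf e_i$,

$$F(\theta+s\mathbf e_i)\le F(\theta)+s\,\partial_iF(\theta)+\tfrac12L_is^2.$$

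Assumption 2 excludes no loss, since Assumption 1 implies it with $L_i=L$. A convex function satisfying Assumption 2 is $\sum_iL_i$-smooth [21]. We therefore take $\max_iL_i\le L\le\sum_iL_i$, which gives $\sqrt L\le\Lambda\le D\sqrt L$.

The next assumption is used only for the linear transceiver.

**Assumption 3.** At every iterate,

$$\frac1M\sum_m\|\nabla F_m(\theta)-\nabla F(\theta)\|^2\le\zeta^2+H\big(F(\theta)-F^*\big).$$

If the local gradients are bounded by $G$ at the iterates, it holds with $\zeta=G$ and $H=0$. If each $F_m$ is convex and $\bar L$-smooth, it holds with $\zeta^2=\frac2M\sum_m\|\nabla F_m(\theta^*)\|^2$ and $H=4\bar L$.

The first lemma compares a sparse step with its mean. Only the coordinate constants appear in it.

**Lemma 1.** *Under Assumptions 1 and 2, either pattern law satisfies, for all $w,v\in\mathbb R^D$,*

$$\mathbb EF(w+Sv)\le F(w+\Pi v)+\tfrac12\sum_i\pi_iL_iv_i^2. \tag{9}$$

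*If $\xi$ has independent, centered, square-integrable entries, then*

$$\mathbb EF(w+\xi)\le F(w)+\tfrac12\sum_iL_i\mathbb E\xi_i^2. \tag{10}$$

*Proof:* Let $X=v_i\mathbf e_i$ with probability $q_i$, and let $X=0$ with the remaining probability. Assumption 2 and then convexity give

$$\mathbb EF(w+X)\le F(w)+\langle\nabla F(w),\mathbb EX\rangle+\tfrac12\sum_iq_iL_iv_i^2\le F(w+\mathbb EX)+\tfrac12\sum_iq_iL_iv_i^2.$$

For a sum of independent draws, apply this to one draw at a time, conditioning on the others. This proves (9) for weighted selection.

For uniform selection we use Hoeffding's comparison [22]. Draw $J_1,\dots,J_k$ independently and uniformly. Complete their set of values to a $k$-set by adding uniformly chosen new indices. The resulting pattern $S$ is uniform, and symmetry gives $\mathbb E[\sum_av_{J_a}\mathbf e_{J_a}\mid S]=Sv$. Jensen's inequality reduces (9) to $k$ independent draws with $q_i=1/D$.

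Finally, (10) follows by applying Assumption 2 to one entry of $\xi$ at a time. ■

**Lemma 2.** *For all real $v_1,\dots,v_M$ with sum $v$, the procedure of Section III-B stops almost surely and has the following properties.*

*(a) $\mathbb E\widehat v=v$ and $\mathbb E(\widehat v-v)^2\le(1+v^2)/16$.*

*(b) It executes more than $l\ge1$ stages with probability at most $2(1+v^2)8^{-n_l}$.*

*(c) It uses $O((1+1/\rho)(1+v^2))$ real channels in expectation.*

*Proof:* Generate all stages independently in advance, including those that are not executed. Consider stage $l$, and write $n=n_l$ and $\delta_l=v-e_l$. The stage has $18n+4\le20n$ probes. By (6), all their noises have magnitude at most $1/16$, except with probability at most $40ne^{-4n}\le8^{-n}$.

Suppose the noises are this small and $|v|\le4^n$. Then $v$ is feasible in the estimation step, so $|2^j\delta_l|_{\mathbb T}\le1/8$ for all probed $j$. At $j=-2n-2$ we have $|2^j\delta_l|\le1/2$, and hence $|2^j\delta_l|\le1/8$. Doubling and repeating gives $|2^{4n+1}\delta_l|\le1/8$. Thus $16^n|\delta_l|\le1/16$, and the test accepts.

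The probability of continuing is therefore at most

$$8^{-n}+8^{-n}+\mathbf 1\{|v|>4^n\}\le2(1+v^2)8^{-n}.$$

This proves (b) and almost sure termination. Stage $l+1$ costs $O((1+1/\rho)n_{l+1}^2)$ real channels, and $n_{l+1}^2=4^{n_l}$. Summing these costs against (b) proves (c).

For (a), condition on $e_l$ and suppose that $\lambda=16^n|\delta_l|\ge1$. Given the noise $N$ of a test probe, $\omega\delta_l+N$ is uniform on an interval of length $\lambda$. That probe passes with probability at most $\lceil\lambda\rceil/(4\lambda)\le1/2$. The test probes are independent, and $|e_l|\le4^n$ always holds. Separating the cases $\lambda<1$ and $\lambda\ge1$ gives

$$\mathbb E[\delta_l^2\mathbf 1_{\rm accept}]\le2^{-8n}+2^{-12n}\cdot2(v^2+2^{4n}). \tag{11}$$

Summation by parts in (7) yields

$$\widehat v-v=\sum_{l\ge1}\delta_l(B_l-1)B_1\cdots B_{l-1}.$$

Given the probes of stage $l$, the variable $B_l$ has mean 1 and variance $1/p_l-1$. This variance is zero on rejection. The summands are thus martingale differences. Since $n_1+\dots+n_l\le2n_l$, the second moment of the $l$-th summand is at most

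$$8^{n_1+\dots+n_l}\,\mathbb E[\delta_l^2\mathbf 1_{\rm accept}]\le3(1+v^2)4^{-n_l},$$

by (11). The series converges in mean square, has mean zero, and has second moment at most $3(1+v^2)\sum_{n\ge3}4^{-n}=(1+v^2)/16$. ■

### B. Convergence Result

Define

$$\tau_0=\min\left\{\frac13\sqrt{\frac\mu L},\ \frac1{12}\min_i\pi_i\sqrt{\frac\mu{L_i}}\right\}.$$

For weighted selection, $\pi_i/\sqrt{L_i}\ge\min\{1/\sqrt L,\,k/(4\Lambda)\}$, so

$$\frac1{\tau_0}\le12\sqrt\kappa+\frac{48\Lambda}{k\sqrt\mu}. \tag{12}$$

For uniform selection, (12) holds with $D\max_i\sqrt{L_i}$ in place of $\Lambda$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\tau\le\tau_0$. Algorithm 1 with either pattern law and the modulo transceiver satisfies, for all $t\ge0$,*

$$\frac\mu2\,\mathbb E\|\theta_t-\theta^*\|^2\le\mathbb EF(\theta_t)-F^*\le4\epsilon_0\Big(1-\frac\tau2\Big)^t. \tag{13}$$

*The expected number of rounds used to produce $\theta_t$ is*

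$$O\left(\Big(t+\frac1\tau\Big)\Big(\log^*D+\Big(1+\frac1\rho\Big)\frac kI\Big)\right). \tag{14}$$

*Proof:* See Appendix A. ■

**Theorem 2.** *Let Assumptions 1–3 hold. Put $\psi=\max_m\mathbb E|h_m|^{-2}$, $p=\min_i\pi_i$, and $\chi=k\psi/(2IMP)$. Suppose that*

$$k\le2I,\qquad \chi\le\tfrac18,\qquad 0<\tau\le\tau_0,\qquad 24\tau\chi H\le p\mu.$$

*Algorithm 1 with either pattern law and the linear transceiver satisfies*

$$\mathbb EF(\theta_t)-F^*\le4\epsilon_0\Big(1-\frac\tau2\Big)^t+\frac{24\tau\chi\zeta^2}{p\mu}. \tag{15}$$

*Proof:* See Appendix B. ■

For the lower bound, consider an error-free uplink with one iteration per round. Patterns are drawn independently of the past from any fixed law of expected size at most $k$. Coordinate $i$ is *released* in round $s$ if $S_s$ selects it and $\partial_iF_m(\theta_{s'})\ne0$ for some $m$ and some $s'\le s$.

A scheme is *support-respecting* if $\theta_0=0$ and each $\theta_t$ is supported on coordinates released before round $t$. When started at zero without noise, random PSS [1], accelerated coordinate descent [12], and Algorithm 1 all have this property.

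**Theorem 3.** *Let $0<\epsilon<1/2$, $2\mu\le L_i\le L$, and $N=\lceil\frac14\sqrt\kappa\ln(1/\epsilon)\rceil$. Suppose that $D\ge N\lceil\kappa\rceil$ and that each value in the list $L_1,\dots,L_D$ occurs at least $2N$ times. For every support-respecting scheme, there is a quadratic $F_1=\dots=F_M=F$ satisfying Assumptions 1 and 2 for which $\mathbb E\|\theta_T-\theta^*\|^2\le\epsilon\|\theta^*\|^2$ requires*

$$T\ge\frac1{24}\Big(\sqrt\kappa+\frac\Lambda{k\sqrt\mu}\Big)\ln\frac1{2\epsilon}.$$

*Proof:* See Appendix C. ■

**Corollary 1.** *Let Assumptions 1 and 2 hold. For every $I\ge1$ and $P>0$, there are parameters, independent of $\epsilon$, for which the modulo scheme reaches $\mathbb EF(\theta_t)-F^*\le\epsilon$, for any $0<\epsilon\le\epsilon_0/2$, in*

$$O\left(\Big(\sqrt\kappa\,\log^*D+\Big(1+\frac1\rho\Big)\frac\Lambda{I\sqrt\mu}\Big)\log\frac{\epsilon_0}\epsilon\right) \tag{16}$$

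*expected rounds.*

*Proof:* Put $\ell=\log^*D$ and $J=I/(1+1/\rho)$. Use weighted selection with $k=\min\{D,\lceil\ell J\rceil\}$ and $\tau=\tau_0$. Take $t=\lceil(2/\tau)\ln(4\epsilon_0/\epsilon)\rceil$. By (12)–(14), it remains to bound

$$\Big(\sqrt\kappa+\frac\Lambda{k\sqrt\mu}\Big)\Big(\ell+\frac kJ\Big).$$

Since $k\le\ell J+1$ and $\sqrt L\le\Lambda$, we have $\sqrt\kappa\,k/J\le\ell\sqrt\kappa+\Lambda/(J\sqrt\mu)$. The term $\ell\Lambda/(k\sqrt\mu)$ is at most $\ell\sqrt\kappa$ if $k=D$, and at most $\Lambda/(J\sqrt\mu)$ otherwise. The other two terms already appear in (16). ■

**Remark 1.** At fixed $\rho$, a bandwidth of order $\Lambda/\sqrt L$ gives the round complexity of uncompressed, noiseless acceleration up to $\log^*D$. For example, consider logistic regression with features of norm at most 1 and regularization $\mu\le1$. Then $\Lambda\le D\sqrt\mu+\sqrt D$, so $I\ge D\sqrt\mu+\sqrt D$ gives $O(\mu^{-1/2}\log^*D\,\log(\epsilon_0/\epsilon))$ expected rounds.

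For comparison with (2), let all $L_i$ equal $L_c$ and let $2I\approx D\sqrt{L_c/L}$. With $k=2I$, (2) has order $(L/L_c)^{1/4}\sqrt\kappa$, while the time scale in (16) is $\sqrt\kappa\log^*D$. The ratio $L/L_c$ can be of order $D$.

**Remark 2.** For uniform selection, the residual in (15) corresponds to a squared distance of $48r\psi D\zeta^2/(IMP\mu^2)$, where $r=\tau/2$ is the contraction rate. At limiting rate $r=\eta(\mu-L^2\eta)$, the residual in (1) is at least $r\Psi DG^2/(2IP\mu^2)$. Since $\psi\le\Psi$, taking $\zeta=G$ gives a gain of order $M$. If the local losses are smooth and convex with a common minimizer, then $\zeta=0$ and the linear transceiver also converges exactly.

**Remark 3.** With $\epsilon_0=L\|\theta^*\|^2/2$, reaching the accuracy of Theorem 3 makes the logarithm in (16) equal to $\log(\kappa/\epsilon)$. For $\epsilon\le1/(2\kappa)$ and fixed $\rho$, (16) is therefore within $O(\log^*D)$ of Theorem 3 with $k=2I$. This compares our noisy scheme with an error-free benchmark class. Theorem 3 is not a converse for arbitrary codes, and we do not claim optimal dependence on $\rho$.

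## V. Conclusion

For smooth strongly convex losses with exact gradients, PSS can converge linearly to the exact minimizer over a noisy fading channel, under arbitrary data heterogeneity. Bandwidth and power enter the expected round count through one additive term, governed by coordinate smoothness. The modulo transceiver relies on accurate channel inversion, and its absolute constants are large. We report no experiments. Removing the factor $\log^*D$ and treating the guided patterns of [1] remain open here.

## Appendix A: Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the history before $S_t$ is drawn. For both transceivers, the entries of $\xi_t$ are independent and centered given this history, $S_t$, and the channel gains. All second moments below are finite by induction, using smoothness and the noise bounds (24) and (26), with Assumption 3 in the latter case.

**Lemma A.1.** *Let Assumptions 1 and 2 hold, and let $0<\tau\le\tau_0$. For either transceiver there are numbers $a_t\ge0$ with $a_0\le2\epsilon_0$ such that*

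$$a_{t+1}\le(1-\tau)a_t-\frac{5\alpha}{72}\mathbb E\|u_t\|_\Pi^2+\frac{5\alpha}9\mathbb E\|\xi_t\|^2, \tag{17}$$

$$\mathbb EF(\theta_t)-F^*\le2a_{t+1}. \tag{18}$$

*Proof:* The condition on $\tau$ gives $\alpha L\le1/9$ and $\alpha L_i/\pi_i^2\le1/144$. Define

$$x_0=\theta_0,\qquad x_{t+1}=\theta_t-2\alpha g_t,\qquad \tilde z_t=z_t-\eta\Delta_t,$$

$$\Phi_t=F(x_t)-F^*+\frac\mu2\|\tilde z_t-\theta^*\|^2+\frac\alpha2\|\Delta_t\|^2,$$

$$d_t=(1+\tau)\theta_t-x_t-\tau\tilde z_t+\alpha\Delta_t.$$

Then $d_0=0$, and strong convexity gives $\Phi_0\le2\epsilon_0$.

*Step 1: decrease of $\Phi_t$.* By smoothness,

$$F(x_{t+1})\le F(\theta_t)-2\alpha(1-\alpha L)\|g_t\|^2. \tag{19}$$

Equations (4) and (5) give $\tilde z_{t+1}=(1-\tau)\tilde z_t+\tau\theta_t-\eta g_t-\eta\xi_t$. Expand the squared distance to $\theta^*$, using $\mu\eta=\tau$ and $\mu\eta^2=\alpha$. Apply convexity of the squared norm and

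$$\langle g_t,\theta_t-\theta^*\rangle\ge F(\theta_t)-F^*+\tfrac\mu2\|\theta_t-\theta^*\|^2.$$

The result is

$$\begin{aligned}\frac\mu2\mathbb E_t\|\tilde z_{t+1}-\theta^*\|^2\le{}&(1-\tau)\frac\mu2\|\tilde z_t-\theta^*\|^2-\tau(F(\theta_t)-F^*)\\&-\tau(1-\tau)\langle g_t,\tilde z_t-\theta_t\rangle+\frac\alpha2\|g_t\|^2+\frac\alpha2\mathbb E_t\|\xi_t\|^2.\end{aligned} \tag{20}$$

From (4),

$$\mathbb E_t\|\Delta_{t+1}\|^2=\|u_t-g_t\|^2-\|u_t\|_\Pi^2+2\langle u_t,\Pi g_t\rangle.$$

Here $u_t-g_t=(1-\tau)\Delta_t+g_t$ and $2\langle u_t,\Pi g_t\rangle\le\frac34\|u_t\|_\Pi^2+\frac43\|g_t\|^2$. Therefore

$$\frac\alpha2\mathbb E_t\|\Delta_{t+1}\|^2\le(1-\tau)\Big(\frac\alpha2\|\Delta_t\|^2+\alpha\langle g_t,\Delta_t\rangle\Big)+\frac{7\alpha}6\|g_t\|^2-\frac\alpha8\|u_t\|_\Pi^2. \tag{21}$$

Add (19)–(21). The coefficient of $\|g_t\|^2$ is $\alpha(2\alpha L-1/3)\le0$. In the remaining term $(1-\tau)(F(\theta_t)-F^*)$, use $F(\theta_t)\le F(x_t)+\langle g_t,\theta_t-x_t\rangle$. This gives

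$$\mathbb E_t\Phi_{t+1}\le(1-\tau)\big(\Phi_t+\langle g_t,d_t\rangle\big)-\frac\alpha8\|u_t\|_\Pi^2+\frac\alpha2\mathbb E_t\|\xi_t\|^2. \tag{22}$$

*Step 2: the term $\langle g_t,d_t\rangle$.* Substituting (4) and (5), with $\tau\eta=\alpha$, shows that

$$\begin{aligned}d_{t+1}&=2\alpha\big[g_t+\Delta_{t+1}-(\Pi^{-1}-I_D)r_t\big]\\&=-2\alpha\Pi^{-1}(S_t-\Pi)u_t-2\alpha(\Pi^{-1}-I_D)\xi_t.\end{aligned}$$

With $\bar\theta=\mathbb E_t\theta_{t+1}$, we also have

$$\theta_{t+1}=\bar\theta-\frac{\alpha}{1+\tau}(2\Pi^{-1}-I_D)\big[(S_t-\Pi)u_t+\xi_t\big].$$

Hence

$$\theta_{t+1}+d_{t+1}=\bar\theta-C(S_t-\Pi)u_t-C'\xi_t,$$

where $C,C'$ are deterministic diagonal matrices whose $i$-th entries lie in $[0,4\alpha/\pi_i]$. Apply (10) conditionally on the pattern and gains, and then apply (9). This yields

$$\begin{aligned}\mathbb E_tF(\theta_{t+1}+d_{t+1})&\le F(\bar\theta)+8\alpha^2\sum_i\frac{L_i}{\pi_i^2}\big(\pi_iu_{t,i}^2+\mathbb E_t\xi_{t,i}^2\big)\\&\le F(\bar\theta)+\frac\alpha{18}\big(\|u_t\|_\Pi^2+\mathbb E_t\|\xi_t\|^2\big).\end{aligned}$$

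Convexity gives both $\langle g_{t+1},d_{t+1}\rangle\le F(\theta_{t+1}+d_{t+1})-F(\theta_{t+1})$ and $\mathbb E_tF(\theta_{t+1})\ge F(\bar\theta)$. Consequently,

$$\mathbb E\langle g_{t+1},d_{t+1}\rangle\le c_{t+1}:=\frac\alpha{18}\big(\mathbb E\|u_t\|_\Pi^2+\mathbb E\|\xi_t\|^2\big). \tag{23}$$

Set $c_0=0$ and $a_t=\mathbb E\Phi_t+c_t$. Then (22) and (23) give (17).

*Step 3: the actual iterate.* Convexity and $\|g_t\|^2\le2L(F(\theta_t)-F^*)$ imply

$$F(x_{t+1})-F^*\ge F(\theta_t)-F^*-2\alpha\|g_t\|^2\ge\tfrac59(F(\theta_t)-F^*).$$

This proves (18). ■

For the modulo transceiver, Lemma 2(a) gives

$$\mathbb E_t\|\xi_t\|^2\le\frac{\|u_t\|_\Pi^2+ks_t^2}{16}. \tag{24}$$

Let $V_t=\mathbb E\|u_t\|_\Pi^2/s_t^2$. By (8), $\alpha ks_t^2=\tau\epsilon_t$, so (17) becomes

$$a_{t+1}\le(1-\tau)a_t+\frac{5\tau\epsilon_t}{144}\Big(1-\frac{V_t}k\Big). \tag{25}$$

Induction gives $a_t\le2\epsilon_t$. Now (18) and strong convexity prove (13).

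To count rounds, divide (25) by $\epsilon_t$ and put $A_t=a_t/\epsilon_t$. Then

$$\frac{5\tau}{144}\Big(\frac{V_t}k-1\Big)\le\Big(1-\frac\tau2\Big)(A_t-A_{t+1}).$$

Summing and using $A_0\le2$ gives $\sum_{j<t}V_j\le k(t+58/\tau)$.

In iteration $j$, the expected sum of $1+v^2$ over the selected coordinates is at most $Y_j=k+V_j$. By Lemma 2(c), this iteration uses $O((1+1/\rho)Y_j)$ real channels in expectation.

Let $\ell=\log^*D$, so that $n_\ell\ge D\ge k$. By Lemma 2(b) and a union bound, the expected number of stages in iteration $j$ is at most

$$\ell+\sum_{l\ge\ell}2Y_j8^{-n_l}\le\ell+\frac{Y_j}k.$$

The number of usable rounds is at most the number of stages plus the number of real channels divided by $2I$. Each usable round takes at most two rounds in conditional expectation. Since $\sum_{j<t}Y_j\le k(2t+58/\tau)$, summing over $j<t$ proves (14). ■

## Appendix B: Proof of Theorem 2

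Each selected entry of $\xi_t$ has conditional variance $1/(2M^2\gamma_t^2)$. Bounding the maximum in $1/\gamma_t^2$ by a sum gives

$$\mathbb E_t\|\xi_t\|^2\le\frac{k}{2IM^2P}\sum_m\mathbb E_t\frac{\|S_tu_{m,t}\|^2}{|h_m|^2}\le\chi\big(\|u_t\|_\Pi^2+U_t\big), \tag{26}$$

where $U_t=\frac1M\sum_m\|u_{m,t}-u_t\|_\Pi^2$. Put $W_t=\frac1M\sum_m\|\Delta_{m,t}-\Delta_t\|^2$.

**Lemma B.1.** *Under Assumption 3,*

$$\mathbb E_tW_{t+1}\le(1-\tau)W_t-\tfrac12U_t+\frac5p\big(\zeta^2+H(F(\theta_t)-F^*)\big).$$

*Proof:* Deviations from the device average also satisfy (4). Fix a device and a coordinate with selection probability $\pi$. Let $u$ and $g$ be the corresponding entries of $u_{m,t}-u_t$ and $g_{m,t}-g_t$.

The old memory deviation, multiplied by $1-\tau$, equals $u-2g$. The new one has second moment $(u-g)^2-\pi u^2+2\pi ug$. Subtracting $(u-2g)^2$ leaves

$$-\pi u^2+2(1+\pi)ug-3g^2\le-\frac\pi2u^2+\frac{2(1+\pi)^2-3\pi}\pi g^2\le-\frac\pi2u^2+\frac5\pi g^2.$$

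Sum over coordinates, average over devices, and apply Assumption 3. ■

Set $b_t=a_t+\frac{10}9\alpha\chi\,\mathbb EW_t$. Since $\chi\le1/8$, the negative term in (17) absorbs the term $\chi\|u_t\|_\Pi^2$ from (26). Lemma B.1 and (18) then give

$$b_{t+1}\le(1-\tau)b_t+\frac{6\alpha\chi}p\big(\zeta^2+2Hb_{t+1}\big).$$

The hypothesis on $H$ says that $12\alpha\chi H/p\le\tau/2$. With $\bar b=12\tau\chi\zeta^2/(p\mu)$, it follows that

$$(1-\tau/2)(b_{t+1}-\bar b)\le(1-\tau)(b_t-\bar b).$$

Because $1-\tau\le(1-\tau/2)^2$ and $b_0\le2\epsilon_0$, we obtain $b_t\le\bar b+2\epsilon_0(1-\tau/2)^t$. Equation (18) gives (15). ■

## Appendix C: Proof of Theorem 3

We use Nesterov's chain [15] with the boundary term of [23]. Slowing a chain by random sparsification also appears in [24].

Fix $L'\in[2\mu,L]$, and put $\kappa'=L'/\mu$ and $q=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Choose disjoint coordinate blocks $\mathcal B_1,\dots,\mathcal B_N$ of size $b$. Write $x_j=b^{-1/2}\sum_{i\in\mathcal B_j}\theta_i$, and define

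$$F(\theta)=\frac\mu2\|\theta\|^2+\frac{L'-\mu}8\Big[(x_1-1)^2+\sum_{j<N}(x_j-x_{j+1})^2+(1-q)x_N^2\Big].$$

The Hessian lies between $\mu I_D$ and $L'I_D$. Its diagonal entries are at most $\mu+(L'-\mu)/(2b)$ on the blocks and equal $\mu$ elsewhere. The identity $(\kappa'-1)(1-q)^2=4q$ shows that $\theta_i^*=q^j/\sqrt b$ on $\mathcal B_j$, with all other entries zero.

Suppose that a pattern meets each fixed block with probability at most $\beta$. Let $j_t$ be the largest index of a block containing a coordinate released before round $t$, or zero if there is none. The gradients up to time $t$ vanish on all blocks beyond $j_t+1$. Thus $j_t$ increases by at most one per round, and only if $S_t$ meets the next block. Hence $\mathbb Ej_T\le\beta T$.

The iterate $\theta_T$ vanishes on blocks beyond $j_T$. Summing the geometric tail and applying Jensen's inequality gives

$$\frac{\mathbb E\|\theta_T-\theta^*\|^2}{\|\theta^*\|^2}\ge\mathbb Eq^{2j_T}-q^{2N}\ge q^{2\beta T}-q^{2N}.$$

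For $\kappa'\ge2$ we have $2/\sqrt{\kappa'}\le\ln(1/q)\le4/\sqrt{\kappa'}$. In particular $q^{2N}\le\epsilon$, and the required accuracy forces

$$T\ge\frac{\sqrt{\kappa'}}{8\beta}\ln\frac1{2\epsilon}. \tag{27}$$

We apply (27) to two instances.

First, take $L'=L$, $b=\lceil\kappa\rceil$, and $\beta=1$. All diagonal Hessian entries are at most $3\mu/2$, so Assumption 2 holds. The coefficient in (27) is $\sqrt\kappa/8$.

Second, group the coordinates by their value of $L_i$. Since $\sum_i\pi_i\le k$, some group, with common value $L'$, has average selection probability at most $k\sqrt{L'}/\Lambda$. At least half of its coordinates, and therefore at least $N$, satisfy $\pi_i\le\beta:=2k\sqrt{L'}/\Lambda$. Use $N$ of them as blocks of size one. Assumption 2 again holds, and the coefficient in (27) is $\Lambda/(16k\sqrt\mu)$.

Choose the instance with the larger coefficient. The inequality $\max\{x/8,y/16\}\ge(x+y)/24$ completes the proof. ■

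## References

[1] J.-H. Ahn, M. Bennis, and J. Kang, "Model compression via pattern shared sparsification in analog federated learning under communication constraints," *IEEE Trans. Green Commun. Netw.*, 2022, doi:10.1109/TGCN.2022.3186538.

[2] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

[3] H. Wen, H. Xing, and O. Simeone, "Convergence analysis of over-the-air FL with compression and power control via clipping," arXiv:2305.11135.

[4] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, 2021.

[5] R. Paul, Y. Friedman, and K. Cohen, "Accelerated gradient descent learning over multiple access fading channels," arXiv:2107.12452.

[6] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

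[7] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[8] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *J. Mach. Learn. Res.*, 2020.

[9] X. Qian, P. Richtárik, and T. Zhang, "Error compensated distributed SGD can be accelerated," arXiv:2010.00091.

[10] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, "Accelerated distributed optimization with compression and error feedback," arXiv:2503.08427.

[11] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, "Even faster accelerated coordinate descent using non-uniform sampling," in *Proc. ICML*, 2016.

[12] F. Hanzely and P. Richtárik, "Accelerated coordinate descent with arbitrary sampling and best rates for minibatches," arXiv:1809.09354.

[13] G. Omiya, P.-L. Poirion, and A. Takeda, "Randomized subspace Nesterov accelerated gradient," arXiv:2605.00740.

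[14] P. Yue *et al.*, "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," arXiv:2309.13307.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," in *Proc. Allerton*, 2016.

[17] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[18] B. Chen and G. W. Wornell, "Analog error-correcting codes based on chaotic dynamical systems," *IEEE Trans. Commun.*, 1998.

[19] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[20] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *Proc. FOCS*, 2013.

[21] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

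[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[23] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[24] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.
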